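# Narrow Fourier Circuits: The Width Needed for Near-Maximum Margin in Modular Addition with Multiple Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-hidden-layer networks with activation $x^k$ can add $k$ residues modulo an odd prime $p$. Li, Liang, Shi, Song and Zhou computed their maximum $L_{2,k+1}$-margin $\gamma^*$ and attained it with $2^{2k-2}(p-1)$ neurons. Later constructions are also exponential in $k$. We show that the exponential disappears once any constant fraction of the margin is given up. An explicit network with at most $pk^4$ neurons has margin at least $\gamma^*/2$, and $k^{O(\log(2/\epsilon))}\log p$ neurons give margin $(1-\epsilon)\gamma^*$. We also prove a lower bound that assumes nothing about the form of the neurons. For each fixed $p\ge5$ and all sufficiently small $\epsilon$, the least width is $(ek/\ell)^{\Theta(\ell)}$, where $\ell=\min\{k,\ln(1/\epsilon)\}$. Large moduli behave differently: when $p\ge25k^2$, width $\mathrm{poly}(k/\epsilon)\log p$ suffices.

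## 1 INTRODUCTION

Margin maximization offers an explanation of why networks trained on modular addition learn Fourier features [MEO+24]. Li et al. [LLS+24] carried this explanation to the task
$$(a_1+\dots+a_k)\bmod p .$$
They proved that networks of width at least $2^{2k-2}(p-1)$ have maximum margin
$$\gamma^*=\frac{2\,k!}{(2k+2)^{(k+1)/2}(p-1)p^{(k-1)/2}},$$
and that every neuron of an optimal network is a sinusoid. They note that their width bound may be loose, and they relate its exponential growth to the hardness of parity.

There are good reasons to expect exponential width. Such constructions write a product of $k$ numbers as a sum of $k$-th powers of linear forms, which takes $2^{k-1}$ terms [RS11]. Experiments also show exponential growth [DHDG24, MKM+26]. Nevertheless, polynomial width is enough to get within any fixed factor of $\gamma^*$. We prove the following.

- **Half the Margin at Quartic Width:** An explicit network with at most $pk^4$ neurons has margin at least $\gamma^*/2$. Its logits equal those of the network in [LLS+24], up to scale.
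- **Near-Maximum Margin at Polynomial Width:** Margin $(1-\epsilon)\gamma^*$ is attained with $k^{O(\log(2/\epsilon))}\log p$ neurons.
- **A Matching Lower Bound:** For fixed $p\ge5$, we determine the logarithm of the required width up to a constant factor, from small constant $\epsilon$ down to $\epsilon=0$.
- **Large Moduli Are Easier:** For $p\ge25k^2$, the width is polynomial in $k$, $1/\epsilon$ and $\log p$ jointly.

**Detailed comparison with [LLS+24] and [MKM+26].** The narrowest earlier construction we know for general $k$ and $p$ is that of Marchetti et al. [MKM+26], with $(k+1)2^{k-1}$ neurons per frequency. Ours uses $(k+1)k^3$. Both earlier papers build networks from single-frequency neurons, whereas ours add a small constant and small higher harmonics. The one-hot inputs of [LLS+24] make the constant available. The encodings in [MKM+26] are mean-centred, so our construction does not transfer directly to that model. Our lower bound concerns a direction that [LLS+24] discuss but do not prove.

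## 2 RELATED WORK

**Width for Modular Addition.** Morwani et al. [MEO+24] attain the maximum margin for two inputs with $4(p-1)$ neurons. Doshi et al. [DHDG24] use sinusoids with random phases for many inputs. McCracken et al. [McC+25] observe that $O(\log p)$ frequencies separate the labels well, and we use this idea in Lemma C.2. Huang and Li [HL25] prove width bounds for sine and ReLU activations.

**Symmetric Polynomials and Complexification.** Shpilka and Wigderson [SW01] compute elementary symmetric polynomials by interpolating a truncated exponential of power sums. This is the algebra behind Lemma D.2. What is new there is a choice of interpolation points that loses only a factor $2$ in norm. Lemma C.1 is an explicit dual form of classical comparisons between real and complex polynomial norms; see [MST99].

**Analytic Continuation and Rank Bounds.** Composing with a map from the disc and truncating a Taylor series is the device of Barvinok's interpolation method [Bar16]. The last step of our lower bound is a robust version of the rank argument behind Rao's bound for orthogonal arrays [Rao47].

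## 3 PROBLEM SETUP

### 3.1 Data and Network Setup

**Data.** Throughout, $k\ge2$ and $p$ is an odd prime. The dataset contains every $a\in\mathbb Z_p^k$, with label $y(a)=\sum_l a_l$.

**Network.** As in [LLS+24], a network of width $m$ has logits
$$f(a,c)=\sum_{i=1}^m\big(u_{i,1}(a_1)+\dots+u_{i,k}(a_k)\big)^k\,w_i(c),\qquad u_{i,l},w_i\in\mathbb R^p .$$
Write $\theta_i=(u_{i,1},\dots,u_{i,k},w_i)$ and $\|\theta\|_{2,k+1}=(\sum_i\|\theta_i\|_2^{k+1})^{1/(k+1)}$.

### 3.2 Margins at a Given Width

**Definition 3.1.** The margin is $h=\min_a\min_{c\ne y(a)}\big(f(a,y(a))-f(a,c)\big)$. Let $\gamma_m$ be its maximum over networks of width $m$ with $\|\theta\|_{2,k+1}\le1$. For $0\le\epsilon<1$, let
$$m(\epsilon)=\min\{m:\gamma_m\ge(1-\epsilon)\gamma^*\}.$$

When $\gamma_m>0$, the normalized margins of global minimizers of the regularized cross-entropy loss tend to $\gamma_m$ as the regularization vanishes [WLLM19, Theorem 4.1]. Our bounds therefore also describe these minimizers.

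## 4 MAIN RESULT

**Theorem 4.1 (Main result, informal version of Theorem G.1).**

- For all $k$ and $p$, we have $m(1/2)\le pk^4$ and $m(\epsilon)\le k^{O(\log(2/\epsilon))}\log p$.
- If $p\ge25k^2$, then $m(\epsilon)\le(k/\epsilon)^{O(1)}\log p$.
- For fixed $p\ge5$ and small $\epsilon\ge0$, we have $m(\epsilon)=(ek/\ell)^{\Theta(\ell)}$ with $\ell=\min\{k,\ln(1/\epsilon)\}$.

*Proof sketch.* Lemmas 4.2 and 4.3 give the upper bounds, and Lemma 4.4 gives the lower bound. Appendix G contains the full proof. ∎

### 4.1 Technique Overview

The first observation is that complex weights cost no margin on this task.

**Lemma 4.2 (Informal version of Lemma C.1).** A complex neuron can be replaced by $k+1$ real neurons without any loss relative to $\gamma^*$.

*Proof sketch.* Splitting a complex $k$-th power into real ones costs a factor of at most $2^{k/2}$. The optimal sinusoidal network already pays this factor. ∎

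Let $x_l=e^{2\pi\mathbf i\zeta a_l/p}$, up to a phase. The target is now $k!\,x_1\cdots x_k$, and an optimal complex neuron is $(\sum_l x_l)^k$.

**Lemma 4.3 (Informal version of Lemmas D.2, E.2 and E.3).** The target can be computed by $k^3$ complex neurons at twice the optimal cost, and by $k^{O(r+1)}$ neurons at $1+12(4/5)^r$ times the optimal cost.

*Proof sketch.* We use the identity
$$k!\,x_1\cdots x_k=[t^k]\int_0^\infty e^{-s}\Big(s+\sum_l\log(1+tx_l)\Big)^k ds .$$
We extract the coefficient on a circle whose radius depends on $s$. The neurons at $s$ then cost at most $e^{s/2}$, which integrates to $2$ against $e^{-s}$. To approach cost $1$, we start from the optimal neuron. Averaging over a few shifts cancels its monomials that omit between $1$ and $r$ inputs, at no cost. Analytic continuation cancels those that omit more, at exponentially small cost. ∎

**Lemma 4.4 (Informal version of Lemma F.4).** If $p\ge5$, $k\gg pr$ and $\epsilon\le C^{-r}p^{-2}$, then every frequency needs at least $\frac12\lfloor k/r\rfloor^r$ neurons.

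*Proof sketch.* We arrange Fourier coefficients of the logits in a matrix of size $\lfloor k/r\rfloor^r$. A large margin makes it close to a multiple of the identity. After a fixed linear map, each sinusoidal neuron contributes rank one. The main work is to bound the contribution of an arbitrary neuron with no loss in $k$. ∎

## 5 DISCUSSION

### 5.1 Narrow Networks Must Leave the Sinusoids

The harmonics and constants in our construction cannot both be removed. Use the normalization of Appendix A, and suppose that a network of cost $1$ has margin $\sigma\Gamma>0$. Suppose also that all its normalized $u_{i,l}$ and $w_i$ are sinusoids of amplitude $\sqrt2$, as in [LLS+24, DHDG24].

The logits then have mean zero, so $f(a,y(a))\ge\sigma A$. Every input therefore has a neuron with $|U_i(a)|\ge(\sigma k!)^{1/k}/\sqrt2\ge\sigma^{1/k}k/(e\sqrt2)$. Hoeffding's inequality and a union bound give $m\ge\frac12\exp(\sigma^{2/k}k/60)$. This is consistent with the exponential widths observed for such networks.

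### 5.2 The Role of the Modulus

The condition $k\gg pr$ in Lemma 4.4 cannot simply be dropped. Take $25k^2\le p\le50k^2$, $r=\lceil\ln k\rceil$ and $\epsilon=C^{-r}p^{-2}$. Then $m(\epsilon)$ is polynomial in $k$, while $\lfloor k/r\rfloor^r$ is not.

## 6 CONCLUSION

For fixed $p\ge5$, exact margin maximization needs $2^{\Theta(k)}$ neurons, so the width bound of [LLS+24] can be improved only in its base. Every fixed fraction of the margin below one needs just polynomial width. Theorem 4.1 gives the tradeoff between these extremes.

## 7 LIMITATIONS

Our bounds match only up to constants in the exponent. The lower bound does not cover $p=3$, or moduli comparable to or larger than $k$. The construction is narrower than that of [MKM+26] only for $k\ge12$. We do not show that gradient descent finds these networks.

# Appendix

**Roadmap.** Section A fixes a normalization, and Section B lists the known results we use. Section C converts complex neurons into real ones. Sections D and E give the constructions. Section F proves the lower bound, and Section G assembles the main theorem.

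## A More Notations and Definitions

Let $\mathbf i=\sqrt{-1}$, $\chi_\zeta(c)=e^{2\pi\mathbf i\zeta c/p}$ and $Z=\{1,\dots,(p-1)/2\}$. Expectations are uniform, and $[t^j]$ extracts a coefficient. For $u:\mathbb Z_p\to\mathbb C$, put $\|u\|^2=\mathbb E|u|^2$ and $\hat u(\zeta)=\mathbb E[u\bar\chi_\zeta]$. For a tuple $U=(u_1,\dots,u_k)$, put
$$U(a)=\sum_lu_l(a_l),\qquad\|U\|^2=\frac1k\sum_l\|u_l\|^2 .$$
The *cost* of a real network $\sum_iU_i(a)^kw_i(c)$ is $\sum_i\|U_i\|^k\|w_i\|$. Set
$$A=2^{-(k-1)/2}\,k!,\qquad\Gamma=\frac p{p-1}A .$$

**Lemma A.1.** For $\sigma>0$, we have $\gamma_m\ge\sigma\gamma^*$ if and only if some network of width $m$ and positive cost has $h\ge\sigma\Gamma\cdot\mathrm{cost}$.

*Proof.* Since $\|\theta_i\|_2^2=p(k\|U_i\|^2+\|w_i\|^2)$, the AM–GM inequality gives
$$\|\theta_i\|_2^{k+1}\ge(p(k+1))^{(k+1)/2}\|U_i\|^k\|w_i\| ,$$
with equality when $\|U_i\|=\|w_i\|$. We can reach equality without changing $f$, by zeroing neurons of cost zero and rescaling the others to $(sU_i,s^{-k}w_i)$. The claim follows because $h$ is homogeneous of degree $k+1$ and $(p(k+1))^{(k+1)/2}\gamma^*=\Gamma$. ∎

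**Definition A.2.** A function $\Psi:\mathbb Z_p^k\to\mathbb C$ has an *$(N,\Lambda)$-representation* if $\Psi=\sum_{i\le N}\beta_iU_i^k$ for complex scalars $\beta_i$ and complex tuples $U_i$ with $\sum_i|\beta_i|\,\|U_i\|^k\le\Lambda$.

## B Tools from Previous Work

**Lemma B.1 ([LLS+24, Theorem 4.1]).** We have $m(0)\le2^{2k-2}(p-1)$.

**Lemma B.2 (Gauss–Laguerre quadrature).** There are positive nodes $s_1,\dots,s_k$ and positive weights $\varpi_1,\dots,\varpi_k$ such that:

- $\sum_i\varpi_i\psi(s_i)=\int_0^\infty e^{-s}\psi(s)\,ds$ for every polynomial $\psi$ of degree below $2k$;
- $\sum_i\varpi_ie^{\beta s_i}\le1/(1-\beta)$ for $0\le\beta<1$.

The second item follows from the first. Indeed, $e^{\beta s}$ has a nonnegative $2k$-th derivative, so it lies above its Hermite interpolant at the doubled nodes.

**Lemma B.3 (Carathéodory).** The mean of a probability measure on a compact subset of $\mathbb R^d$ is a convex combination of at most $d+1$ points of that set.

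## C From Complex Neurons to Real Networks

**Lemma C.1 (Formal version of Lemma 4.2).** Suppose that $\zeta\in Z$ and that $k!\,\chi_\zeta(y(a))$ has an $(N,\Lambda)$-representation. Then a real network of width $(k+1)N$ and cost at most $\Lambda$ computes $A\cos(2\pi\zeta(y(a)-c)/p)$.

*Proof.* Let $U$ be a complex tuple with $\|U\|=1$. After multiplying by a unimodular scalar, we may assume that $\sum_l\mathbb E u_l^2$ is real. Then $\operatorname{Re}U$ and $\operatorname{Im}U$ are orthogonal. Hence there are real orthonormal tuples $X,Y$ and real numbers $\mu_0,\mu_1$ with
$$U=\mu_0W+\mu_1\bar W,\qquad W=(X+\mathbf iY)/\sqrt2,\qquad\mu_0^2+\mu_1^2=1 .$$
Define
$$R_\phi=X\cos\phi+Y\sin\phi=\frac{e^{-\mathbf i\phi}W+e^{\mathbf i\phi}\bar W}{\sqrt2},\qquad H(\phi)=\sum_{j=0}^k\mu_0^{k-j}\mu_1^je^{\mathbf i(k-2j)\phi}.$$
Let $\phi$ be uniform on $\{\pi s/(k+1):s=0,\dots,k\}$. The exponentials in $H$ are orthonormal on this set. Expanding $R_\phi^k$ gives $U^k=2^{k/2}\,\mathbb E_\phi[H(\phi)R_\phi^k]$. Moreover,
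$$(\mathbb E|H|)^2\le\sum_j\mu_0^{2(k-j)}\mu_1^{2j}\le1,$$
where the first step uses Cauchy–Schwarz and orthonormality, and the second uses the binomial theorem.

Applying this to every term, we get $k!\,\chi_\zeta(y(a))=\sum_i\beta_i'R_i(a)^k$, with $(k+1)N$ real unit tuples and $\sum_i|\beta_i'|\le2^{k/2}\Lambda$. Multiply by $2^{-(k-1)/2}\bar\chi_\zeta(c)$ and take real parts. Since $p$ is odd, $\|\operatorname{Re}(\beta\bar\chi_\zeta)\|=|\beta|/\sqrt2$. The cost is therefore at most $\Lambda$. ∎

**Lemma C.2.** Suppose that $k!\,\chi_\zeta(y(a))$ has an $(N,\Lambda)$-representation for every $\zeta\in Z$, and let $0<\eta<1$. Then:

- **Part 1.** $\gamma_m\ge\gamma^*/\Lambda$ for $m=(k+1)N(p-1)/2$.
- **Part 2.** $\gamma_m\ge(1-\eta)\gamma^*/\Lambda$ for $m=(k+1)N\lceil2\eta^{-2}\ln p\rceil$.

*Proof.* Average the networks of Lemma C.1 over $\zeta\in Z$. The correct logit is $A$ and all others are $-A/(p-1)$. Thus $h=\Gamma$, and Lemma A.1 gives Part 1.

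For Part 2, average over $\lceil2\eta^{-2}\ln p\rceil$ independent uniform frequencies instead. For each nonzero value of $y(a)-c$, Hoeffding's inequality shows that the logit exceeds its mean by $\eta A$ with probability at most $1/p$. So some sample has $h\ge\Gamma-\eta A\ge(1-\eta)\Gamma$. ∎

## D Construct Half-Margin Solution

In Sections D and E, fix $\zeta\in Z$ and put $x_l=e^{2\pi\mathbf il/(pk)}\chi_\zeta(a_l)$. Then $\prod_lx_l$ is a unimodular constant times $\chi_\zeta(y(a))$, and
$$\frac1k\sum_l\mathbb E\,x_l^d=0\qquad(1\le|d|\le k).\tag{1}$$
If $p\nmid d$, each expectation in (1) vanishes. If $d=pd'$, then $0<|d'|<k$ and $\sum_le^{2\pi\mathbf ild'/k}=0$.

Write $\mathrm{Li}_2(\tau)=\sum_{d\ge1}\tau^d/d^2$.

**Lemma D.1.** If $v>0$ and $\tau=1-e^{-2v}$, then $(v^2+\mathrm{Li}_2(\tau))/\tau\le e^v$.

*Proof.* We have
$$\frac d{dv}\big(v^2+\mathrm{Li}_2(1-e^{-2v})\big)=2v+\frac{4ve^{-2v}}{1-e^{-2v}}=2v\coth v\le2\cosh v,$$
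where the first step uses $\mathrm{Li}_2'(\tau)=-\ln(1-\tau)/\tau$, and the last uses $v\le\sinh v$. Integrating from $0$ gives the bound $2\sinh v=e^v\tau$. ∎

**Lemma D.2.** Suppose that

- $0<\kappa<2$;
- $g(z)=\sum_{d\ge1}g_dz^d$ satisfies $|g_d|\le\kappa^{d-1}/d$.

Then $S=k!\,[t^k]\prod_le^{g(tx_l)}$ has a $(k^3,\,2/(2-\kappa))$-representation. In particular, taking $g=\log(1+z)$ and $\kappa=1$, the function $k!\,\chi_\zeta(y(a))$ has a $(k^3,2)$-representation.

*Proof.* Truncate $g$ after degree $k$, which does not change $S$. Put $G(t)=\sum_lg(tx_l)$. Then
$$S=[t^k]\,k!\sum_{j=0}^k\frac{G^j}{j!}=[t^k]\int_0^\infty e^{-s}(s+G)^kds=\sum_{i=1}^k\varpi_i\,[t^k](s_i+G)^k,\tag{2}$$
where the first step uses $G(0)=0$, the second uses $\int_0^\infty e^{-s}s^jds=j!$, and the third is Lemma B.2.

The $i$-th coefficient on the right is the constant term of $((s_i+G(t))/t)^k$. This Laurent polynomial has exponents in $[-k,k^2-k]$. Its constant term is therefore its average over $k^2$ equally spaced points on any circle centred at $0$.

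For each such $t$, we have $(s_i+G(t))/t=U(a)$ with
$$u_l=\frac{s_i/k+g(tx_l)}t .$$
Put $v=\kappa s_i/k$ and $\tau=1-e^{-2v}$, and choose the circle $|t|=\sqrt\tau/\kappa$. Then
$$\|U\|^2=\frac{s_i^2}{k^2|t|^2}+\sum_{d=1}^k|g_d|^2|t|^{2d-2}\le\frac{v^2+\mathrm{Li}_2(\tau)}\tau\le e^v,$$
where the first step uses (1), the second uses the bound on $g_d$, and the third is Lemma D.1. Hence $\|U\|^k\le e^{\kappa s_i/2}$. There are $k^3$ terms, and Lemma B.2 bounds their total cost by $1/(1-\kappa/2)$. ∎

## E Construct Near-Maximum-Margin Solutions

### E.1 Joining the Target to an Optimal Neuron

For $\xi\in\mathbb C$, define
$$E_\xi(z)=1+\sum_{j\ge1}\frac{\xi^{j-1}z^j}{j!},\qquad S(\xi)=k!\,[t^k]\prod_lE_\xi(tx_l).$$
Expanding gives $S(\xi)=\sum_{j=0}^{k-1}\xi^jS_j$. Here $S_j$ consists of those terms in the multinomial expansion of $(\sum_lx_l)^k$ that omit exactly $j$ variables. Thus $S_0=k!\prod_lx_l$, and $S(1)=(\sum_lx_l)^k$ has a $(1,1)$-representation.

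**Lemma E.1.** If $\kappa\ge|1-\xi|+|\xi|/2$, then $g=\log E_\xi$ satisfies $g_1=1$ and $|g_d|\le\kappa^{d-1}/d$.

*Proof.* Differentiation gives
$$g'(z)=\Big(1+(1-\xi)\sum_{j\ge1}\frac{(-\xi)^{j-1}z^j}{j!}\Big)^{-1}.$$
Put $\alpha=|1-\xi|$ and $\beta=|\xi|/2$. Since $j!\ge2^{j-1}$, the coefficients of $g'$ are bounded in modulus by those of
$$\Big(1-\frac{\alpha z}{1-\beta z}\Big)^{-1}=1+\frac{\alpha z}{1-(\alpha+\beta)z},$$
and hence by those of $1/(1-\kappa z)$. ∎

### E.2 Continuation and Shifts

Let $V_r=\sum_{j=0}^r\binom kj$.

**Lemma E.2.** Suppose that

- $\varphi$ is analytic near the closed unit disc, with $\varphi(0)=0$ and $\varphi(\rho)=1$ for some $0<\rho<1$;
- $S(\varphi(z))$ has an $(N,\Lambda)$-representation whenever $|z|=1$.

Then for every integer $r\ge0$, the function $k!\,\chi_\zeta(y(a))$ has a representation with parameters
$$\Big(6kNV_r^2,\ \ 1+\frac{\Lambda\rho^{r+1}}{\sqrt{1-\rho^2}}\Big).$$

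*Proof.* Let $T=\sum_{i\le r}\rho^i[z^i]S(\varphi(z))$. Since $\varphi(0)=0$, the function $T$ is $S_0$ plus a linear combination of the $S_j$ with $1\le j\le r$. By Cauchy's formula,
$$S(1)-T=\mathbb E_{|z|=1}\Big[\frac{(\rho/z)^{r+1}}{1-\rho/z}\,S(\varphi(z))\Big].$$
The kernel has mean modulus $\mu\le\rho^{r+1}/\sqrt{1-\rho^2}$, by Cauchy–Schwarz and Parseval. So $(S(1)-T)/\mu$ is an average over the compact set $\{\beta S(\varphi(z)):|\beta|=|z|=1\}$. This set lies in the complex span of $S_0,\dots,S_{k-1}$, so $2k+1$ points suffice by Lemma B.3. As $(2k+1)N+1\le3kN$, the function $T$ has a $(3kN,1+\mu\Lambda)$-representation.

For $b\in\mathbb Z_p^k$, let $T_b(a)=\bar\chi_\zeta(y(b))\,T(a+b)$. Shifting preserves norms, so $T_b$ has a representation with the same parameters. The operation multiplies a monomial $x^{\mathbf n}$ by $\chi_\zeta(\sum_l(n_l-1)b_l)$. This factor has mean zero over $b$ whenever some $n_l$ is zero.

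Exactly $\binom kj\binom{k-1}j$ monomials of degree $k$ omit $j$ variables. So at most $V_r^2-1$ of them omit between $1$ and $r$ variables. By Lemma B.3, some probability distribution on at most $2V_r^2$ shifts gives mean zero to all their factors. The corresponding average of the $T_b$ is $S_0$. ∎

**Lemma E.3.** For every $r\ge0$, the function $k!\,\chi_\zeta(y(a))$ has a $(6k^4V_r^2,\ 1+12(4/5)^r)$-representation.

*Proof.* Take
$$\varphi(z)=\frac{3z}{4-2z}=\frac12+\frac{z-1/2}{1-z/2},\qquad\rho=\frac45 .$$
For $|z|=1$, the point $\xi=\varphi(z)$ satisfies $|\xi-\frac12|=1$, so $|1-\xi|^2+|\xi|^2=5/2$. By Cauchy–Schwarz, $|1-\xi|+|\xi|/2\le\sqrt{25/8}<16/9$. Lemmas E.1 and D.2 give $S(\xi)$ a $(k^3,9)$-representation. Now apply Lemma E.2. ∎

### E.3 Large Moduli

For large $p$, we can replace the constant by indicators of small sets, which have small norm.

**Lemma E.4.** If $p\ge25k^2$ and $r\ge0$, then $k!\,\chi_\zeta(y(a))$ has a $(156k^6V_r^2,\ 1+250k^{2-(r+1)/2})$-representation.

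*Proof.* Let $|\xi|=\sqrt k$, so that Lemma E.1 applies with $\kappa=\frac52\sqrt k$. Partition $\mathbb Z_p$ into $K=25k^2$ sets $I$ of size at most $2p/K$. In (2), with $g=\log E_\xi$ truncated after degree $k$, substitute
$$(s_i+G)^k=\sum_I\big(s_i\mathbf 1_I(a_1)+G\big)^k-(K-1)G^k,$$
and note that $[t^k]G^k=S(1)$.

Extract the other coefficients as in Lemma D.2, now with $v=s_i/k$, $\tau=1-e^{-2v}$ and $|t|=\sqrt\tau/\kappa$. The tuple $U$ has entries $g(tx_l)/t$, with $s_i\mathbf 1_I/t$ added to the first. Since $p>k$, the powers $x_l,\dots,x_l^k$ are orthonormal for each $l$. Therefore
$$\|g(tx_l)/t\|^2\le\frac{\mathrm{Li}_2(\tau)}\tau\le2,\qquad\|s_i\mathbf 1_I/t\|^2\le\frac{s_i^2}{2k\tau}.$$
Using $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ in the first entry, we get
$$\|U\|^2\le\frac{v^2+\mathrm{Li}_2(\tau)}\tau+\frac2k\le e^{v+2/k}.$$
Thus $\|U\|^k\le e^{1+s_i/2}$, and the total cost is at most $2eK+K\le175k^2$. There are at most $26k^5$ terms. Apply Lemma E.2 with $\varphi(z)=\sqrt k\,z$ and $\rho=k^{-1/2}$. ∎

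## F Width Lower Bound

In this section, $p\ge5$, $r\ge1$ and $n=\lfloor k/r\rfloor\ge p$. The letter $C$ denotes absolute constants that may change from line to line. For a square matrix, $\|\cdot\|_*$ is the average of its singular values. This norm is multiplicative under tensor products.

### F.1 A Matrix of Fourier Coefficients

Fix $\zeta\in Z$ and put $z_l=\chi_\zeta(a_l)$. Choose disjoint blocks $B_1,\dots,B_r\subseteq\{1,\dots,k\}$ of size $n$. For $J\in B_1\times\dots\times B_r$, write $z^J=\prod_{l\in J}z_l$. For a function $F$ on $\mathbb Z_p^k$, define the $n^r\times n^r$ matrix
$$M[F]_{J,J'}=\mathbb E\big[F\,\bar z^Jz^{J'}\big].$$
The matrix $(\bar z^Jz^{J'})$ has rank one and $\|\cdot\|_*$-norm one, and distinct characters are orthogonal. Hence
$$\|M[F]\|_*\le\mathbb E|F|,\qquad M[1]=I.\tag{3}$$

For a tuple $U$, put $F_U=\frac{2^{k/2}}{k!}U(a)^k\prod_l\bar z_l$ and $M_U=M[F_U]$. By independence of the inputs,
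$$(M_U)_{J,J'}=[t^k]\prod_l\mathbb E\big[e^{\sqrt2tu_l}\bar z_l^{\,j_l}\big],\qquad j_l=1+\mathbf 1_{l\in J}-\mathbf 1_{l\in J'}.\tag{4}$$
Here $j_l\in\{0,1,2\}$ and $\sum_lj_l=k$.

Call $U^\circ$ *sinusoidal* if $\sqrt2u_l^\circ=\omega_lz_l+\bar\omega_l\bar z_l$ with $|\omega_l|=1$. Since $p\ge5$, we have $\mathbb Ez_l^d=0$ for $1\le|d|\le4$. So for $|t|\le1$,
$$\mathbb E\big[e^{\sqrt2tu_l^\circ}\bar z_l^{\,j}\big]=\begin{cases}1+O(|t|^2),&j=0,\\ \omega_lt+O(|t|^3),&j=1,\\ \omega_l^2t^2/2+O(|t|^3),&j=2.\end{cases}\tag{5}$$
Write $\omega_B=(\omega_l)_{l\in B}$. Substituting (5) in (4) gives
$$M_{U^\circ}=\Big(\prod_l\omega_l\Big)\bigotimes_B\tfrac12\big(I+\omega_B\omega_B^*\big).\tag{6}$$

### F.2 Contribution of a Single Neuron

**Lemma F.1.** Suppose that

- $U$ is a complex tuple and $U^\circ$ is sinusoidal;
- $d_l=\|u_l-u_l^\circ\|$ and $D=\sum_ld_l^2$;
- $q_l\ge\max\{\sqrt2|\hat u_l(\zeta)|,\,1/e\}$.

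Then $\|M_U\|_*\le C^re^{D/4}\prod_lq_l$.

*Proof.* Write $\sqrt2u_l=b_l+\sqrt2u_l^\circ+v_l$, where $b_l$ is constant and $\mathbb Ev_l=0$. Then $|b_l|,\|v_l\|\le\sqrt2d_l$. We evaluate (4) on the circle $|t|=R=n^{-1/2}$. Note that $kR^2\le2r$, and that $|tv_l|\le R\sqrt p\,\|v_l\|\le\sqrt2d_l$ pointwise.

*Step 1: one coordinate.* For complex $x,x'$, we have $e^{x+x'}-e^x-x'=x'\int_0^1(e^{x+sx'}-1)\,ds$. Its modulus is at most $|x'|(|x|+|x'|)e^{|x|+|x'|}$. Taking $x=\sqrt2tu_l^\circ$ and $x'=tv_l$ gives
$$\mathbb E\big|e^{\sqrt2tu_l^\circ+tv_l}-e^{\sqrt2tu_l^\circ}-tv_l\big|\le CR^2d_le^{3d_l}.$$
Define $P_{l,j}=t^{-j}\,\mathbb E[e^{\sqrt2tu_l^\circ+tv_l}\bar z_l^{\,j}]$. Combining the last estimate with (5), we get
$$|P_{l,0}|\le Ce^{4d_l},\qquad|P_{l,2}|\le C\big(e^{4d_l}+d_l\sqrt n\big),\tag{7}$$
and, since $\omega_l+\hat v_l(\zeta)=\sqrt2\hat u_l(\zeta)$,
$$|P_{l,1}|\le Q_l:=q_l\big(1+CR^2+CRd_le^{3d_l}\big).$$

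We claim that $\ln(1+CRde^{3d})\le d^2/12+C'R^2$ for all $d\ge0$ and an absolute constant $C'$. For $d$ above an absolute constant, the first term suffices. Below it, the left side is $O(Rd)$ and AM–GM applies. Summing over $l$ and using $kR^2\le2r$ gives
$$\prod_lQ_l\le C^re^{D/12}\prod_lq_l.\tag{8}$$

*Step 2: one block.* By (4) and Cauchy's formula,
$$M_U=\mathbb E_{|t|=R}\Big[e^{t\sum_lb_l}\prod_{l\notin B_1\cup\dots\cup B_r}P_{l,1}\ \bigotimes_BW_B\Big].\tag{9}$$
Here $W_B$ has all diagonal entries equal to $\prod_{i\in B}P_{i,1}$. Its entry at $j\ne l$ is $P_{j,2}P_{l,0}\prod_{i\in B\setminus\{j,l\}}P_{i,1}$.

Treat the $P_{i,1}$ as free variables in the discs of radius $Q_i$. The matrix $W_B$ is affine in each of them, so its norm is maximized at a point where every $|P_{i,1}|=Q_i$. At such a point,
$$W_B=\Big(\prod_{i\in B}P_{i,1}\Big)\big(I+\mathbf x\mathbf y^\top-\operatorname{diag}(\mathbf x\mathbf y^\top)\big),\qquad\mathbf x_j=\frac{P_{j,2}}{P_{j,1}},\quad\mathbf y_l=\frac{P_{l,0}}{P_{l,1}}.$$
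Let $D_B=\sum_{l\in B}d_l^2$. By (7) and $Q_i\ge1/e$, both vectors have Euclidean norm at most $C\sqrt n\,e^{4\sqrt{D_B}}$. Hence
$$\frac{\|W_B\|_*}{\prod_{i\in B}Q_i}\le1+\frac{2\|\mathbf x\|_2\|\mathbf y\|_2}n\le Ce^{8\sqrt{D_B}}\le Ce^{D_B/12}.\tag{10}$$

*Step 3: the constants.* By Cauchy–Schwarz and AM–GM,
$$\Big|t\sum_lb_l\Big|\le R\sqrt{2kD}\le2\sqrt{rD}\le D/12+12r .$$
Insert this bound, (8) and (10) into (9). ∎

Now let $U$ be real with $\|U\|=1$. Write $\alpha_l=\sqrt2\hat u_l(\zeta)=|\alpha_l|\omega_l$ with $|\omega_l|=1$. Let $U^\circ$ be the sinusoidal tuple with these phases, and put $\Delta=k\|U-U^\circ\|^2$.

**Lemma F.2.** With this notation:

- **Part 1.** $\prod_l|\alpha_l|\le e^{-\Delta/2}$ and $\|M_U\|_*\le C^re^{-\Delta/4}$.
- **Part 2.** $\|M_U-M_{U^\circ}\|_*\le C^r\min\{1,\sqrt\Delta\}$.

*Proof.* Put $\delta_l=|\alpha_l|-1=\mathbb E[(u_l-u_l^\circ)u_l^\circ]$. Both tuples have norm one, so $\sum_l\delta_l=-\Delta/2$. Cauchy–Schwarz gives $\sum_l\delta_l^2\le\Delta$.

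**Proof of Part 1.** We have $e^{\delta_l}\ge\max\{|\alpha_l|,1/e\}$. Multiply these inequalities, and apply Lemma F.1 with $q_l=e^{\delta_l}$.

**Proof of Part 2.** The case $\Delta=0$ is trivial. For $\Delta\ge1$, apply Part 1 to both tuples. Otherwise, consider $U_s=U^\circ+s(U-U^\circ)$ for complex $|s|\le\Delta^{-1/2}$. Its coefficients at $\zeta$, scaled by $\sqrt2$, are $\omega_l(1+s\delta_l)$. Take
$$q_l=\exp\big(\operatorname{Re}(s\delta_l)+|s\delta_l|^2/2\big)\ge\max\{|1+s\delta_l|,\,e^{-1/2}\}.$$
Then $\prod_lq_l\le e$ and $D\le1$. Lemma F.1 gives $\|M_{U_s}-M_{U^\circ}\|_*\le C^r$ on the whole disc. This matrix is a polynomial in $s$ and vanishes at $s=0$. The Schwarz lemma, applied to each linear functional of norm one, gives the claim at $s=1$. ∎

### F.3 Networks with Large Margin

Let $m=m(\epsilon)$. By Lemma A.1, there is a network
$$f=\sum_{i\le m}\lambda_iU_i(a)^kw_i(c),\qquad\|U_i\|=\|w_i\|=1,\quad\lambda_i\ge0,\quad\sum_i\lambda_i=1,$$
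with $h\ge(1-\epsilon)\Gamma$. Let $\Delta_{i,\zeta}$ be the quantity $\Delta$ for $U_i$ at frequency $\zeta$. Let $\zeta_i$ minimize it, and call the minimum $\Delta_i$.

Sinusoidal tuples of different frequencies are orthonormal. By the triangle inequality,
$$\Delta_{i,\zeta}\ge k/2\qquad(\zeta\ne\zeta_i).\tag{11}$$
Put $\nu_{i,\zeta}=\sqrt2\,\overline{\hat w_i(\zeta)}$, so that $\sum_{\zeta\in Z}|\nu_{i,\zeta}|^2\le1$. With each $F_{U_i}$ taken at frequency $\zeta$, define
$$F_\zeta(a)=\frac2A\,\mathbb E_c\big[f(a,c)\chi_\zeta(c-y(a))\big]=\sum_i\lambda_i\nu_{i,\zeta}F_{U_i}(a).\tag{12}$$

**Lemma F.3.** We have $\sum_i\lambda_i\min\{1,\sqrt{\Delta_i}\}\le\sqrt{5\epsilon}$, and $\mathbb E\big|F_\zeta-\frac2{p-1}\big|\le4\epsilon$ for every $\zeta\in Z$.

*Proof.* Let $\operatorname{gap}(a,c)=f(a,y(a))-f(a,c)$, and take its expectation over $a$ and $c\ne y(a)$. Fourier inversion in $c$ gives
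$$\mathbb E\operatorname{gap}=\Gamma\sum_{\zeta\in Z}\operatorname{Re}\mathbb EF_\zeta .$$
Only the multilinear term of $U^k$ contributes to $\mathbb EF_U$, so $\mathbb EF_U=\prod_l\alpha_l$. Write $\Pi_{i,\zeta}$ for the modulus of this product. Since $k\ge2$, AM–GM gives $\Pi_{i,\zeta}\le\frac1k\sum_l|\alpha_l|^2$. Parseval then gives $\sum_\zeta\Pi_{i,\zeta}\le1$. Therefore
$$\sum_\zeta|\nu_{i,\zeta}|\,\Pi_{i,\zeta}\le\Big(\sum_\zeta\Pi_{i,\zeta}^2\Big)^{1/2}\le\max_\zeta\Pi_{i,\zeta}^{1/2}\le e^{-\Delta_i/4},$$
where the first step is Cauchy–Schwarz and the last is Lemma F.2. It follows that
$$(1-\epsilon)\Gamma\le\mathbb E\operatorname{gap}\le\Gamma\sum_i\lambda_ie^{-\Delta_i/4}\le\Gamma .$$
The first claim follows from $1-e^{-\Delta/4}\ge\min\{1,\Delta\}/5$ and Jensen's inequality.

Every gap is at least $(1-\epsilon)\Gamma$ and their mean is at most $\Gamma$. So $\mathbb E|\operatorname{gap}-\Gamma|\le2\epsilon\Gamma$. The second claim now follows from
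$$F_\zeta(a)-\frac2{p-1}=-\frac2{Ap}\sum_{c\ne y(a)}\big(\operatorname{gap}(a,c)-\Gamma\big)\chi_\zeta(c-y(a)).\qquad∎$$

**Lemma F.4 (Formal version of Lemma 4.4).** There is an absolute constant $C_0\ge4$ with the following property. If $p\ge5$, $r\ge1$, $k\ge C_0pr$ and $\epsilon\le C_0^{-r}p^{-2}$, then
$$m(\epsilon)\ge\frac{p-1}4\lfloor k/r\rfloor^r .$$

*Proof.* Fix $\zeta$, and let $m_\zeta$ count the neurons with $\zeta_i=\zeta$. Applying $M[\cdot]$ to (12), we obtain
$$\Big\|\frac2{p-1}I-\sum_{i:\zeta_i=\zeta}\lambda_i\nu_{i,\zeta}M_{U_i^\circ}\Big\|_*\le4\epsilon+C^r\sqrt{5\epsilon}+C^re^{-k/8}.$$
The first term comes from (3) and Lemma F.3. The second replaces $U_i$ by $U_i^\circ$ when $\zeta_i=\zeta$, using Lemmas F.2 and F.3. The third discards the remaining neurons, using Lemma F.2 and (11).

Apply the map $X\mapsto2X-\operatorname{diag}X$ in each tensor factor. Taking the diagonal in one factor is an average of unitary conjugations, so the whole map increases $\|\cdot\|_*$ by a factor of at most $3^r$. It fixes $I$. By (6), it sends each $M_{U_i^\circ}$ to a matrix of rank one.

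If $X$ has rank at most $m_\zeta$, then $\frac2{p-1}I-X$ has at least $n^r-m_\zeta$ singular values of size at least $\frac2{p-1}$. Hence, for an absolute constant $C_1$,
$$\frac2{p-1}\Big(1-\frac{m_\zeta}{n^r}\Big)\le C_1^r\big(\sqrt\epsilon+e^{-k/8}\big)\le\frac1p\Big(\frac{C_1}{\sqrt{C_0}}\Big)^r+\big(C_1e^{-C_0p/8}\big)^r .$$
For large $C_0$, the right side is at most $1/p$. So $m_\zeta\ge n^r/2$. Sum over the $(p-1)/2$ frequencies. ∎

## G Proof of Main Result

**Theorem G.1 (Formal version of Theorem 4.1).** Let $k\ge2$ and let $p$ be an odd prime.

- **Part 1.** We have $m(1/2)\le k^3(k+1)(p-1)/2$. Moreover, $k^3(k+1)$ neurons suffice to classify every input correctly.
- **Part 2.** For $0<\epsilon<1$ and $r=\lceil5\ln(24/\epsilon)\rceil$,
$$m(\epsilon)\le9k^5V_r^2\,\min\Big\{\frac{p-1}2,\ \lceil8\epsilon^{-2}\ln p\rceil\Big\}.$$
- **Part 3.** If $p\ge25k^2$ and $0<\epsilon<1$, then $m(\epsilon)\le(k/\epsilon)^C\ln p$ for an absolute constant $C$.
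- **Part 4.** If $p\ge5$, $0\le\epsilon\le e^{-C_0p}$ and $\ell=\min\{k,\ln(1/\epsilon)\}$, then
$$\ln m(\epsilon)=\Theta\big(\ell\ln(ek/\ell)\big),$$
with implied constants depending only on $p$.

**Proof of Part 1.** Combine Lemma D.2 with Part 1 of Lemma C.2. For classification, use Lemma C.1 with the single frequency $\zeta=1$.

**Proof of Part 2.** Since $\ln(5/4)>1/5$, we have $12(4/5)^r\le\epsilon/2$. Combine Lemmas E.3 and C.2 with $\eta=\epsilon/2$. Then use $6(k+1)\le9k$ and $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$.

**Proof of Part 3.** Take the least $r\ge0$ with $250k^{2-(r+1)/2}\le\epsilon/2$. Then $k^{r/2}\le500k^2/\epsilon$, so
$$V_r\le(k+1)^r\le k^{2r}\le(500k^2/\epsilon)^4 .$$
Combine Lemma E.4 with Part 2 of Lemma C.2, taking $\eta=\epsilon/2$.

**Proof of Part 4.** If $\ell=k$, Lemma B.1 gives the upper bound. Otherwise, Part 2 applies with $r=O(\ell)$. We then use
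$$V_r\le(k/\ell)^r(1+\ell/k)^k\le(k/\ell)^re^\ell,\qquad\ln k\le\ell\ln(ek/\ell).$$

For the lower bound, suppose first that $k<C_0p$. It then suffices to show $m(\epsilon)\ge2$. This holds because a single neuron can strictly prefer at most two labels.

If $k\ge C_0p$, put $r=\lfloor\ell/(C_0p)\rfloor\ge1$. Then $k\ge C_0pr$. Since $\sqrt\epsilon\le p^{-2}$ and $\sqrt\epsilon\le e^{-\ell/2}\le C_0^{-r}$, we also have $\epsilon\le C_0^{-r}p^{-2}$. Lemma F.4 gives
$$\ln m(\epsilon)\ge r\ln\lfloor k/r\rfloor\ge\frac\ell{2C_0p}\ln(ek/\ell).\qquad∎$$
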